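\documentclass[11pt,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, bbm, mathtools, eucal}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\newcommand{\df}{\mathrm{df}}
\newcommand{\dvc}{\dim_{\scriptscriptstyle\mathrm{VC}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}

\begin{document}
\title{Exact Vapnik--Chervonenkis Rates for $f$-Divergence}
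\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Lim introduced the $f$-divergence over a class of sets and proposed that it should have a Vapnik--Chervonenkis theory. We determine the distribution-free rate of convergence of the empirical measure in this divergence, for every suitably measurable class and every $f$ that is smooth near $1$ with $f''(1)>0$. When there is convergence, the rate is $1/n$, $\log n/n$, or $\log^2 n/n$, and the three cases are characterized combinatorially. In the last two we also find the exact leading term, which depends on $f$ only through $f''(1)$. For the rate $\log^2 n/n$ it is given by counting the sets that contain, or miss, only a few points of a sample. For example, the squared Hellinger distance over halfspaces in $\mathbb{R}^p$, $p\ge2$, is in the worst case asymptotic to $\lfloor p/2\rfloor\log^2 n/(8n)$.
\end{abstract}

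\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu_n$ be the empirical measure of $n$ independent observations from a probability measure $\nu$. For total variation over a nontrivial class $\cC$, there are just two possibilities \cite{VC,Dudley}. If the \textsc{vc}-dimension of $\cC$ is finite, then
\[
\sup_\nu\,\E\sup_{A\in\cC}\bigl(\nu_n(A)-\nu(A)\bigr)\asymp n^{-1/2};
\]
if it is infinite, the left side does not tend to zero.

Wang and Lim \cite{WL} asked what becomes of this theory for other $f$-divergences. They defined the $f$-divergence $\D_f^{\cC}(\mu\Vert\nu)$ over $\cC$ by projecting $\d\mu/\d\nu$ onto the functions whose level sets lie in $\cC$. This requires $\mu\ll\nu$, and it requires those functions to form a closed convex cone, as they do when $\cC$ is closed under countable unions and intersections. Their convergence results are qualitative. In Section~\ref{sec:def} we rewrite their definition so that it applies to all classes and all pairs of measures. The basic object of a distribution-free theory is then the \emph{critical value}
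\begin{equation}\label{eq:q}
q_n=q_n(f,\cC,\alpha)\coloneqq\inf\bigl\{q\in[0,\infty]:\PP\bigl(\D_f^{\cC}(\nu_n\Vert\nu)>q\bigr)\le\alpha\text{ for all }\nu\bigr\},\qquad 0<\alpha<1.
\end{equation}
It is the best bound that any Vapnik--Chervonenkis inequality for $f$-divergence can give. The \textsc{vc}-dimension alone does not control it.

\begin{example}
Let $\nu$ be uniform on $[0,1]$. Over the rays, the $\chi^2$-divergence of $\nu_n$ from $\nu$ is the squared $L^2$ error of the Grenander estimator, which is asymptotic to $\log n/n$ in probability by a theorem of Groeneboom and Pyke \cite{GP}. Over the closed intervals, a class of \textsc{vc}-dimension two, it is infinite, since an interval of length zero can contain an observation.
\end{example}

\begin{question}\label{ques}
Which rates are possible for $q_n$, what property of $\cC$ selects the rate, and what is the exact constant?
\end{question}

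We answer Question~\ref{ques} in Theorem~\ref{thm:main} for all $f$ that are finite on $[0,\infty)$ and smooth near $1$ with $f''(1)>0$. This covers the Kullback--Leibler, Hellinger, Jensen--Shannon, Le~Cam, and $\chi^2$ divergences. Let $s_+$ be the largest number of points each of which can be picked out from the others by a member of $\cC$, and let $s_-$ be the same number for the class of complements. If $f$ is superlinear and $s_+=\infty$, then $q_n=\infty$. Otherwise
\begin{equation}\label{eq:four}
q_n\asymp
\begin{cases}
1/n&\text{if $\cC$ is finite},\\
\log n/n&\text{if $\cC$ is infinite and $s_++s_-<\infty$},\\
\log^2n/n&\text{if $s_++s_-=\infty$ and $\dvc(\cC)<\infty$},\\
1&\text{if $\dvc(\cC)=\infty$}.
\end{cases}
\end{equation}
In the two middle cases we obtain an analogue of the theorem of Wilks \cite{Wilks}:
\[
q_n\sim\frac{f''(1)}{2n}\,\df_n(\cC),
\]
where the \emph{degrees of freedom} $\df_n(\cC)$ depend on neither $f$ nor $\alpha$. Most of the work goes into evaluating $\df_n(\cC)$ to first order for an arbitrary class. This is done in Section~\ref{sec:log} for the second case and in Section~\ref{sec:log2} for the third. The formula in the third case is combinatorial. It is a harmonic sum of Vapnik--Chervonenkis entropies in which only traces of bounded size are counted, and it yields the following values.
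\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
\text{class}&\df_n\text{ is asymptotic to}\\\hline
\text{orthants in $\mathbb{R}^p$, $p\ge2$}&\frac14\lfloor p/2\rfloor\log^2n\\
\text{boxes in $\mathbb{R}^p$, $p\ge1$}&\frac14\,p\log^2n\\
\text{halfspaces in $\mathbb{R}^p$, $p\ge2$}&\frac12\lfloor p/2\rfloor\log^2n\\
\text{the worst class of \textsc{vc}-dimension $d\ge2$}&\frac12\,d\log^2n
\end{array}
\]
The number $\lfloor p/2\rfloor$ is the exponent in the upper bound theorem for convex polytopes. For classes closed under unions and intersections, the setting of \cite[Section~6]{WL}, the third case never occurs, and the worst class of \textsc{vc}-dimension $d$ has $\df_n\sim d\log n$.

The closest earlier result is that of Groeneboom and Pyke \cite{GP}, who treat rays and also prove asymptotic normality. Ratio-type inequalities \cite{Alexander,GK}, including recent lower bounds for halfspaces \cite{KL}, concern the largest normalized deviation of a single set. An $f$-divergence adds up deviations at all scales. So the main difficulty in our lower bound is to build, in a class about which nothing is assumed, one measure for which the union bound is tight with the right constant at all scales together. The numbers $s_\pm$ are the star numbers of Hanneke and Yang \cite{HY}, centered at the empty set and at the whole space. Related parameters classify the rates of empirical risk minimization \cite{HX}, where the list of rates is different. Other ideas that we borrow are credited where they are used.

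\section{Notations and terminologies}

\subsection{Functions}
Let $\mathcal{F}$ be the set of continuous convex $f:[0,\infty)\to\mathbb{R}$ with $f(1)=0$. We write $f''(\d u)$ for the second derivative of $f$ as a measure on $(0,\infty)$, and $f'(\infty)\coloneqq\lim_{u\to\infty}f(u)/u$. With $c=f'(1-)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
f(y)-c(y-1)=\int_{[1,\infty)}(y-u)_+\,f''(\d u)+\int_{(0,1)}(u-y)_+\,f''(\d u).
\end{equation}
In particular $\int_{(0,1)}u\,f''(\d u)=f(0)+c<\infty$, and $f''([1,\infty))=f'(\infty)-c$. We call $f\in\mathcal{F}$ \emph{regular} if it is twice continuously differentiable near $1$ and $f''(1)>0$.

\subsection{Classes}
Let $(\Omega,\Sigma)$ be a measurable space. A \emph{class} is a family $\cC\subseteq\Sigma$ containing $\varnothing$, $\Omega$, and at least one other set; in examples, $\varnothing$ and $\Omega$ are tacitly added. We write
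\[
\cC_+\coloneqq\cC,\qquad\cC_-\coloneqq\{\Omega\setminus A:A\in\cC\}.
\]
Except in Section~\ref{sec:def}, we make the usual measurability assumption that every member of $\cC$ is the pointwise limit of a sequence from a fixed countable subclass. Passing to that subclass changes none of the quantities below, so in proofs we take $\cC$ to be countable.

The \emph{trace} of $A$ on $x_1,\dots,x_m$ is the index set $\{i:x_i\in A\}$; the points need not be distinct. If $\dvc(\cC)=d$, then $\cC$ has at most $(m+1)^d$ traces on $m$ points. The \emph{star number} $s_\pm$ is the supremum of all $m$ for which there are $x_1,\dots,x_m\in\Omega$ and $A_1,\dots,A_m\in\cC_\pm$ with $x_i\in A_j$ if and only if $i=j$. Such points form a \emph{star}. A shattered set is a star, so $\dvc(\cC)\le\min(s_+,s_-)$. We call the pair $(f,\cC)$ \emph{admissible} if $f'(\infty)<\infty$ or $s_+<\infty$.

\subsection{Measures}
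We always have $n\ge3$ and $\ell\coloneqq\log n$. Constants $C$ may change from line to line. They and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in the measures involved. For a finite measure $\lambda$, let $G_\lambda$ be the centered Gaussian process on $\Sigma$ with covariance $\lambda(A\cap B)$.

We collect four standard facts. Part (a) is the relative deviation inequality \cite[Theorem~5.1]{BBL}, (b) follows from \cite[Theorem~2.14.1]{VW}, (c) from \cite[Theorem~3.1]{GK}, and (d) from \cite[Theorems~2.6.4 and 2.2.4]{VW}.

\begin{lemma}\label{lem:std}
Let $\dvc(\cC)=d<\infty$ and $\mathcal{D}=\{A\setminus B:A,B\in\cC\}\supseteq\cC_+\cup\cC_-$. Let $\mathcal{A}\subseteq\mathcal{D}$ consist of subsets of $U\in\Sigma$. The following hold with $C$ depending only on $d$.
\begin{enumerate}[\upshape(a)]
\item For each $m\le n$, with probability at least $1-n^{-d-2}$,
\begin{equation}\label{eq:rel}
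\lvert\nu_m(A)-\nu(A)\rvert\le C\sqrt{\nu(A)\ell/m}+C\ell/m\quad\text{for all }A\in\mathcal{D}.
\end{equation}
\item $\E\sup_{A\in\mathcal{A}}\lvert\nu_n(A)-\nu(A)\rvert^p\le Cn^{-p/2}\,\E\,\nu_n(U)^{p/2}$ for $p=1,2,4$.
\item If $\nu(A)\le x$ on $\mathcal{A}$ and $\nu(U)\le y$, where $0<2x\le y\le1$, then
\[
\E\sup_{A\in\mathcal{A}}\lvert\nu_n(A)-\nu(A)\rvert\le C\sqrt{x\log(y/x)/n}+C\log(y/x)/n.
\]
\item If $\lambda(U)\le y$ and $0<2x\le y$, then $\mathcal{A}$ has an $x$-net of size at most $(Cy/x)^C$ for the distance $\lambda(A\triangle B)$. If moreover $\lambda(A)\le x$ on $\mathcal{A}$, then $\E\sup_{A\in\mathcal{A}}G_\lambda(A)^4\le Cx^2\log^2(y/x)$.
\end{enumerate}
\end{lemma}

\section{$f$-divergence over a class}\label{sec:def}

\begin{definition}[$f$-divergence over a class]\label{def:D}
For probability measures $\mu,\nu$ and $t\ge0$, let
\[
\varphi_\pm(t)\coloneqq\sup_{A\in\cC_\pm}\bigl(\pm(\mu(A)-\nu(A))-t\nu(A)\bigr).
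\]
For $f\in\mathcal{F}$, the $f$-divergence over $\cC$ is
\begin{equation}\label{eq:D}
\D_f^{\cC}(\mu\Vert\nu)\coloneqq\int_{[1,\infty)}\varphi_+(u-1)\,f''(\d u)+\int_{(0,1)}\varphi_-(1-u)\,f''(\d u).
\end{equation}
\end{definition}

The functions $\varphi_\pm$ are convex and nonincreasing, with values in $[0,1]$. They are the excess mass functionals of \cite{MS,Polonik}. For $f(u)=\lvert u-1\rvert/2$, formula \eqref{eq:D} gives $\sup_{A\in\cC}(\mu(A)-\nu(A))$. For $\cC=\Sigma$ it is a known representation of the standard $f$-divergence \cite{LV,SV}, one that also serves as a definition in the quantum setting \cite{HMT}. Testing curves over restricted families are studied in \cite{KA}, and a different, variational restriction of $f$-divergences in \cite{BDKPR}. We check that \eqref{eq:D} extends the definition in \cite{WL}.

\begin{proposition}\label{prop:agree}
\leavevmode
\begin{enumerate}[\upshape(a)]
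\item There is a random variable $Y\ge0$ with $\E Y\le1$ such that, for all $f\in\mathcal{F}$ and with $0\cdot\infty=0$,
\[
\D_f^{\cC}(\mu\Vert\nu)=\E f(Y)+(1-\E Y)f'(\infty).
\]
\item Suppose $G(\cC)=\{g\in L^2(\nu):\{g>r\}\in\cC\text{ for all }r\in\mathbb{R}\}$ is a closed convex cone, $\mu\ll\nu$, and $\d\mu/\d\nu\in L^2(\nu)$. Then
\[
\D_f^{\cC}(\mu\Vert\nu)=\int f\Bigl(\proj_{G(\cC)}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\psi(u)=\sup_{A\in\cC}(\mu(A)-u\nu(A))$ is nonnegative, convex, nonincreasing, and $1$-Lipschitz on $[0,\infty)$, with $\psi(0)=1$. Define $Y$ by $\PP(Y>u)=-\psi'(u+)$. Then $\psi(u)=1-\E Y+\E(Y-u)_+$. We have $\varphi_+(u-1)=\psi(u)$ for $u\ge1$, and $\varphi_-(1-u)=\psi(u)+u-1=\E(u-Y)_+$ for $u<1$. Now apply \eqref{eq:taylor}.

(b) Let $g=\d\mu/\d\nu$ and $\rho=\proj_{G(\cC)}g$. For $A\in\cC$ we have $\1_A\in G(\cC)$, so $\int_A(g-\rho)\,\d\nu\le0$. Hence $\psi(u)\le\int(\rho-u)_+\,\d\nu$. If $\theta$ is bounded and Lipschitz, then $\rho\pm\eps\theta(\rho)\in G(\cC)$ for small $\eps$, so $\int(g-\rho)\theta(\rho)\,\d\nu=0$. Thus $\rho$ is the conditional expectation of $g$ given $\rho$. It follows that $\rho\ge0$, that $\int\rho\,\d\nu=1$, and that $A=\{\rho>u\}$ attains the bound on $\psi(u)$. So $Y$ has the law of $\rho$.
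\end{proof}

The right side of (a) is the standard $f$-divergence of a pair of measures that does not depend on $f$. So, as for rays, any inequality between $f$-divergences that holds for all pairs of measures also holds over $\cC$. From now on, $\varphi_\pm$ always refers to $\mu=\nu_n$.

\section{Degrees of freedom of a class}\label{sec:df}

\begin{definition}[Degrees of freedom]
We set
\[
T\coloneqq2n\int_0^{1/2}\bigl(\varphi_+(t)+\varphi_-(t)\bigr)\,\d t,\qquad\df_n(\cC)\coloneqq\sup_\nu\E T.
\]
\end{definition}

Thus $T=n\D_f^{\cC}(\nu_n\Vert\nu)$ for the $f$ that equals $(u-1)^2$ on $[1/2,3/2]$ and continues along its tangents. If $\cC$ is generated by a partition into $r$ cells of fixed positive measure, then $T$ is a truncated Pearson statistic and $\E T\to r-1$, which explains the name. In this section we reduce the study of every regular $f$-divergence to that of $\E T$.

We begin with a variance bound valid for all classes. That Wilks-type behavior can be derived from such a bound is an idea of Boucheron and Massart \cite{BM}.

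\begin{lemma}\label{lem:var}
$\Var T\le48\,\E T$.
\end{lemma}

\begin{proof}
By bounded convergence we may assume that $\cC$ is finite. Fix a sign, let $T_\pm=n\int_0^{1/2}\varphi_\pm(t)\,\d t$, and let $A_t$ be the first set in a fixed list that attains $\varphi_\pm(t)$. Using $A_t$ in the supremum for $\varphi_\pm(t/2)$ gives
\[
t\nu(A_t)\le2\varphi_\pm(t/2)-2\varphi_\pm(t).
\]
The function $g=\int_0^{1/2}\1_{A_t}\,\d t$ satisfies $g^2\le2\int_0^{1/2}t\1_{A_t}\,\d t$.

Replace the observation $X_i$ by an independent copy $X_i'$. This lowers $T_+$ by at most $g(X_i)$. For the plus sign, $\nu_n(A_t)=\varphi_+(t)+(1+t)\nu(A_t)$, so $t\nu_n(A_t)\le3\varphi_+(t/2)$ and $\sum_ig(X_i)^2\le12T_+$. For the minus sign, the replacement lowers $T_-$ by at most $g(X_i')$, and $n\int g^2\,\d\nu\le8T_-$. The Efron--Stein inequality gives $\Var T_\pm\le12\,\E T_\pm$. Since $T=2(T_++T_-)$, the result follows.
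\end{proof}

Star numbers enter through the following fact, a special case of the bound on disagreement coefficients in \cite{HY}.

\begin{lemma}\label{lem:star}
Let $s_\pm<\infty$ and let $\lambda$ be a finite measure. The union of all $A\in\cC_\pm$ with $\lambda(A)\le x$ has measure at most $s_\pm x$.
\end{lemma}

\begin{proof}
It suffices to consider finite unions. Delete redundant sets one at a time. Each remaining set has a point that lies in no other, so at most $s_\pm$ remain.
\end{proof}

We will twice use a peeling estimate. Suppose a process $Z$ on $\cC_\pm$ satisfies $\E\sup_{\lambda(A)\le x}Z(A)^4\le Cx^2$ for all $x\ge1$. Split the class into the shells $2^jK<\lambda(A)\le2^{j+1}K$ and use $(z-a)_+\le z^4/a^3$. This gives, for $K\ge1$,
\begin{equation}\label{eq:peel}
\E\sup_{\lambda(A)>K}\bigl(Z(A)-\lambda(A)\bigr)_+\le C/K,\qquad\E\sup_A\bigl(Z(A)-\lambda(A)\bigr)\le C.
\end{equation}

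\begin{lemma}\label{lem:crude}
Let $\dvc(\cC)=d<\infty$.
\begin{enumerate}[\upshape(a)]
\item For $0<t\le1$, we have $\varphi_\pm(t)\le C\ell/(nt)$ on the event \eqref{eq:rel} with $m=n$, and $\E\varphi_\pm(t)\le C\min\{n^{-1/2},\ell/(nt)\}$. Here $C$ depends only on $d$.
\item If $s_\pm<\infty$ and $0<t\le1$, then \eqref{eq:peel} holds for $Z=\pm nt(\nu_n-\nu)$ and $\lambda=nt^2\nu$. In particular $\E\varphi_\pm(t)\le C/(nt)$.
\item If $s_+<\infty$, then $\PP(\varphi_+(t)>0)\le C/t$ for all $t>0$.
\end{enumerate}
In {\upshape(b)} and {\upshape(c)}, the constants depend only on the star number concerned.
\end{lemma}

\begin{proof}
For (a), maximize $C\sqrt{x\ell/n}+C\ell/n-tx$ over $x$, and use Lemma~\ref{lem:std}(b) with $U=\Omega$. For (b), Lemmas~\ref{lem:std}(b) and \ref{lem:star} give $\E\sup_{\lambda(A)\le x}Z(A)^4\le C(x^2+t^2x)$, and $nt\varphi_\pm(t)=\sup_A(Z(A)-\lambda(A))$.

For (c), let $x_j=2^j/(nt)$. By Lemma~\ref{lem:star}, the probability that some $A\in\cC$ with $\nu(A)\le x_0$ contains an observation is at most $s_+/t$. By Lemma~\ref{lem:std}(b) with $p=2$, the probability that $\nu_n(A)-\nu(A)>tx_j$ for some $A$ with $\nu(A)\le x_{j+1}$ is at most $C/(nt^2x_j)=C2^{-j}/t$. Sum over $j\ge0$.
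\end{proof}

\begin{proposition}[Wilks phenomenon]\label{prop:wilks}
Let $f$ be regular, $(f,\cC)$ admissible, and $\dvc(\cC)<\infty$. Let $a_n=1$ if $s_++s_-<\infty$, and $a_n=\log n$ otherwise. For every $\eps>0$ there is $C=C(f,\cC,\eps)$ such that for all $n$ and $\nu$, with probability at least $1-\eps$,
\[
\Bigl\lvert\frac{2n}{f''(1)}\D_f^{\cC}(\nu_n\Vert\nu)-\E T\Bigr\rvert\le\eps\,\E T+Ca_n.
\]
\end{proposition}

\begin{proof}
Let $0<\delta<1$, and choose $\eta<1/2$ with $\lvert f''/f''(1)-1\rvert\le\delta$ on $[1-\eta,1+\eta]$. We bound the part of \eqref{eq:D} outside this interval.

The function $u\mapsto\varphi_-(1-u)$ is convex and vanishes at $0$. So it is at most $2u\varphi_-(\eta)$ for $u\le1-\eta$, and this range contributes at most $C\varphi_-(\eta)$. If $f'(\infty)<\infty$, the range $u\ge1+\eta$ contributes at most $C\varphi_+(\eta)$. If $s_+<\infty$, the same holds with probability at least $1-\delta$, because by Lemma~\ref{lem:crude}(c) the integrand then vanishes beyond a constant. Hence, with probability at least $1-\delta$,
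\[
\Bigl\lvert\frac{2n}{f''(1)}\D_f^{\cC}(\nu_n\Vert\nu)-T\Bigr\rvert\le\delta T+Cn\bigl(\varphi_+(\eta)+\varphi_-(\eta)\bigr).
\]
By Lemma~\ref{lem:crude} and Markov's inequality, the last term is at most $Ca_n$ with probability at least $1-\delta$. By Lemma~\ref{lem:var}, $\lvert T-\E T\rvert\le\sqrt{48\,\E T/\delta}\le\delta\,\E T+C$ with probability at least $1-\delta$. Take $\delta\le\eps/3$.
\end{proof}

\section{Classes with finite star numbers}\label{sec:log}

For a finite measure $\lambda$ and $L>0$, define
\[
g_\pm(\lambda)\coloneqq\E\sup_{A\in\cC_\pm}\bigl(G_\lambda(A)-\lambda(A)\bigr),\qquad g\coloneqq g_++g_-,\qquad\Gamma(L)\coloneqq\sup_\lambda\int_0^Lg(e^u\lambda)\,\d u.
\]

\begin{theorem}[Degrees of freedom I]\label{thm:log}
If $s_++s_-<\infty$, then
\[
\lim_{n\to\infty}\frac{\df_n(\cC)}{\log n}=\gamma(\cC)\coloneqq\inf_{L>0}\frac{\Gamma(L)}{L}<\infty.
\]
\end{theorem}

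\begin{proof}
By Lemmas~\ref{lem:std}(d) and \ref{lem:star}, \eqref{eq:peel} holds for $Z=G_\lambda$, and
\begin{equation}\label{eq:gbd}
0\le g(\lambda)\le C\min\{1,\lambda(\Omega)^{1/2}\}.
\end{equation}
The function $\Gamma$ is nondecreasing, and it is subadditive because multiples of finite measures are finite measures. So $\Gamma(L)/L\to\gamma(\cC)<\infty$.

We claim that
\begin{equation}\label{eq:clt}
nt\,\E\varphi_\pm(t)-g_\pm(nt^2\nu)\to0\quad\text{uniformly in $\nu$, as $t\to0$ and $nt^2\to\infty$.}
\end{equation}
Put $\lambda=nt^2\nu$. Both terms have the form $\E\sup_A(Z(A)-\lambda(A))$, with $Z=\pm nt(\nu_n-\nu)$ and $Z=G_\lambda$ respectively. By \eqref{eq:peel}, restricting to $\lambda(A)\le K$ changes each by at most $C/K$. The remaining sets lie in a set of $\lambda$-measure at most $s_\pm K$. So for $0<\delta<1/2$ they have a $\delta$-net whose size is bounded in terms of $K$ and $\delta$. By Lemma~\ref{lem:std}(c) and (d), passing to the net changes each term by at most
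\[
\delta+C\sqrt{\delta\log(K/\delta)}+Ct\log(K/\delta).
\]
On the net, $\pm nt(\nu_n-\nu)$ is a sum of independent centered vectors with entries bounded by $t$. Its covariance is $\lambda(A\cap B)-\lambda(A)\lambda(B)/(nt^2)$. Along any subsequence on which the size of the net and the numbers $\lambda(A\cap B)$ converge, Lindeberg's theorem and the bounded second moments show that the two expected maxima have the same limit. Letting $\delta\to0$ and then $K\to\infty$ proves \eqref{eq:clt}.

Substitute $e^u=nt^2$ in the definition of $T$. By Lemma~\ref{lem:crude}, the integrand $nt\,\E\varphi_\pm(t)$ is bounded and the range $u<0$ contributes $O(1)$. So \eqref{eq:clt} gives
\begin{equation}\label{eq:ETg}
\E T=\int_0^\ell g(e^u\nu)\,\d u+o(\ell),
\end{equation}
and therefore $\df_n(\cC)\le\Gamma(\ell)+o(\ell)$.

Conversely, let $\lambda$ be a finite measure and $K\ge1$. Let $\lambda'$ be its restriction to the union of all $A\in\cC_+\cup\cC_-$ with $\lambda(A)\le K$. The mass $M$ of $\lambda'$ is at most $(s_++s_-)K$. For $u\ge0$, every set with $e^u\lambda(A)\le K$ lies in this union, so $g(e^u\lambda)\le g(e^u\lambda')+C/K$ by \eqref{eq:peel}. If $M=0$, then $g(e^u\lambda')=0$. If $M>0$, put $\nu=\lambda'/M$. Then \eqref{eq:gbd} gives
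\[
\int_0^\ell g(e^u\lambda')\,\d u=\int_{\log M}^{\ell+\log M}g(e^u\nu)\,\d u\le\int_0^\ell g(e^u\nu)\,\d u+C\log(2K).
\]
With \eqref{eq:ETg} we get $\Gamma(\ell)\le\df_n(\cC)+C\ell/K+o(\ell)$, and $K$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:lattice}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item If $\cC$ is infinite and $s_++s_-<\infty$, then $\gamma(\cC)\ge1$.
\item If $\cC$ is closed under finite unions and intersections and $\dvc(\cC)=d<\infty$, then $s_\pm=d$ and $\gamma(\cC)\le d$. Equality holds when $\Omega$ is a disjoint union of $d$ lines and $\cC$ consists of the sets that meet each line in a left ray, possibly empty or full.
\end{enumerate}
\end{corollary}

\begin{proof}
On a nested family, $G_\lambda(A)$ is a standard Brownian motion $B$ evaluated at the times $\lambda(A)$. Recall that $\E\sup_{x\ge0}(B(x)-x)=1/2$.

(a) We use a known Ramsey argument, cf.\ \cite{BB}. Starting from $\cC$, choose a point $x_i$ that splits the current infinite family, keep an infinite part on which $\1_A(x_i)$ is constant, and pick $A_i$ from the other part. By Ramsey's theorem we may pass to a subsequence on which $\1_{A_j}(x_i)$ equals a constant $c$ for $j>i$, equals $1-c$ for $j=i$, and equals a constant $c'$ for $j<i$. If $c'=c$, one of the star numbers is infinite. So $c'\ne c$. After relabeling we have, for each $N$, points and sets with $x_i\in A_j$ if and only if $i\le j$, where $1\le i,j\le N$. For $\lambda_N=N^{-1/2}\sum_{i\le N}\delta_{x_i}$, Fatou's lemma gives $\liminf_Ng_\pm(e^u\lambda_N)\ge1/2$ for each $u$, and then $\Gamma(L)\ge L$.

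(b) Both $\cC_+$ and $\cC_-$ are closed under unions, so every star is shattered and $s_\pm=d$. To bound $g_\pm$ we may assume that $\cC$ is finite, since a finite subfamily generates a finite lattice. Order the atoms of $\cC$ by $x\preceq y$ if every member containing $y$ contains $x$. An antichain is a star, as witnessed by the smallest member containing each of its atoms. By Dilworth's theorem \cite{Dilworth}, $\Omega$ splits into at most $d$ parts on each of which $\cC$ is nested. Each part contributes at most $1/2$ to $g_\pm$, so $\gamma(\cC)\le d$. In the example the contributions of the lines add up, and placing $\lambda_N$ on each line gives $\Gamma(L)\ge dL$.
\end{proof}

\section{Classes with finite \textsc{vc}-dimension}\label{sec:log2}

Throughout this section $\dvc(\cC)=d<\infty$. When a star number is infinite, sets of small measure can be spread over the whole space. The following variant of the annealed Vapnik--Chervonenkis entropy counts them.

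\begin{definition}[Shallow entropy]
Fix $k\ge1$, and call a trace \emph{shallow} if it has at most $k$ elements. Let $\Delta_\pm(x_1,\dots,x_m)$ be the number of shallow traces of $\cC_\pm$ on $x_1,\dots,x_m$. For independent $X_1,X_2,\ldots\sim\nu$, set
\[
h_\pm(m)\coloneqq\log\E\Delta_\pm(X_1,\dots,X_m),\qquad H_k(n)\coloneqq\sup_\nu\sum_{m=1}^n\frac{h_+(m)+h_-(m)}{m}.
\]
\end{definition}

We will show that $\df_n(\cC)$ is $H_k(n)/2$ to first order when $k$ is large. Note that $0\le h_\pm(m)\le d\log(m+1)$. For $k\le m'\le m$, a shallow trace on $m$ points lies inside a random subset of $m'$ of them with probability at least $(m'/(em))^k$. Hence
\begin{equation}\label{eq:sub}
h_\pm(m)\le h_\pm(m')+k\log(em/m').
\end{equation}

The upper bound uses a form of the shallow packing lemma \cite{DEG,Mustafa}. We include the proof, which follows Haussler \cite{Haussler} and Mustafa \cite{Mustafa}.

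\begin{lemma}[Shallow packing]\label{lem:pack}
Let $\mathcal{P}\subseteq\cC_\pm$ satisfy $\nu(A)\le x$ for all $A\in\mathcal{P}$, and $\nu(A\triangle B)>\delta$ for distinct $A,B\in\mathcal{P}$. If $8d/\delta\le m\le k/(4x)$, then $\lvert\mathcal{P}\rvert\le2e^{h_\pm(m)}$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal{P}$ is finite. Choose $A$ uniformly from $\mathcal{P}$, independently of the sample. Then choose $A'$ uniformly among the members of $\mathcal{P}$ that have the same trace as $A$ on $X_1,\dots,X_m$. Haussler \cite{Haussler} proved that a random binary vector $V$ whose support has \textsc{vc}-dimension at most $d$ satisfies $\sum_i\E\Var(V_i\mid V_j,\,j\ne i)\le d$. Apply this to $(\1_A(X_i))_{i\le m+1}$, given the sample. By exchangeability,
\[
\E\,\nu(A\triangle A')=\PP(X_{m+1}\in A\triangle A')\le2d/(m+1),
\]
so $\PP(A\ne A')\le1/4$. By Markov's inequality, the trace of $A$ fails to be shallow with probability at most $mx/k\le1/4$. Given the sample, the probability that $A=A'$ and the trace is shallow equals the number of shallow traces of $\mathcal{P}$ divided by $\lvert\mathcal{P}\rvert$. Thus $e^{h_\pm(m)}/\lvert\mathcal{P}\rvert\ge1/2$.
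\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
There is $C$ depending only on $d$ such that, for each fixed $k$,
\[
\df_n(\cC)\le\tfrac12H_k(n)+\bigl(Ck^{-1/2}+o(1)\bigr)\log^2n.
\]
\end{proposition}

\begin{proof}
In this proof $C$ depends only on $d$, while $O(\cdot)$ may also depend on $k$. Lemma~\ref{lem:crude}(a) gives $\df_n(\cC)\le C\ell^2$, so we may assume that $\eps\coloneqq64d/k<1$. The same lemma shows that the values of $t$ outside $[\ell^2/\sqrt n,\,1/\ell]$ contribute $O(\ell\log\ell)$ to $\E T$.

Fix $\nu$, a sign, and $t$ in this interval. Put $x_0=1/(nt^2)$, $m_t=\lfloor nt^2/\ell^2\rfloor$, and $h=h_\pm(m_t)\le d\ell$. We will show that for large $n$, uniformly in $t$,
\begin{equation}\label{eq:up}
\E\varphi_\pm(t)\le\frac{h+C\sqrt\eps\,\ell}{2nt}.
\end{equation}
On the event \eqref{eq:rel} with $m=n$, the sets with $\nu(A)\le x_0$ contribute at most $C\sqrt\ell/(nt)$ to the supremum defining $\varphi_\pm(t)$. The sets with $\nu(A)\ge C\ell x_0$ contribute nothing. Every other set satisfies $x/(1+\eps)<\nu(A)\le x$ for one of $O(\log\ell)$ numbers $x=(1+\eps)^ix_0\in[x_0,C\ell x_0]$.

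For each such $x$, let $\mathcal{P}_x$ be a maximal family in $\{A\in\cC_\pm:\nu(A)\le x\}$ with pairwise distances greater than $\eps x$. Lemma~\ref{lem:pack} applies with $m=\lceil8d/(\eps x)\rceil$. For large $n$ we have $1\le m/m_t=O(\ell^2)$, so \eqref{eq:sub} gives $\log\lvert\mathcal{P}_x\rvert\le h+O(\log\ell)$. By Bernstein's inequality and the union bound, with probability $1-o(1)$,
\[
\pm\bigl(\nu_n(B)-\nu(B)\bigr)\le\sqrt{2x(h+\eps\ell)/n}+C\ell/n\quad\text{for all $x$ and all $B\in\mathcal{P}_x$.}
\]
Given $A$ with $x/(1+\eps)<\nu(A)\le x$, choose $B\in\mathcal{P}_x$ with $\nu(A\triangle B)\le\eps x$, and apply \eqref{eq:rel} to $A\setminus B$ and $B\setminus A$. We obtain
\[
\pm\bigl(\nu_n(A)-\nu(A)\bigr)\le\sqrt{2\nu(A)(h+C\sqrt\eps\,\ell)/n}+C\ell/n.
\]
Now $\sqrt{2yz/n}-ty\le z/(2nt)$ for all $y,z\ge0$, and $\ell/n\le1/(nt)$. So $\varphi_\pm(t)$ obeys the bound in \eqref{eq:up} with probability $1-o(1)$. By Lemma~\ref{lem:crude}(a), the exceptional event contributes at most $o(\ell/(nt))+n^{-2}$ to the expectation. This proves \eqref{eq:up}.

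Finally, the substitution $y=nt^2/\ell^2$ gives
\[
\int_{\ell^2/\sqrt n}^{1/\ell}h_\pm(m_t)\,\frac{\d t}{t}\le\frac12\int_1^nh_\pm(\lfloor y\rfloor)\,\frac{\d y}{y}\le\frac12\sum_{m=1}^n\frac{h_\pm(m)}m.
\]
Multiply \eqref{eq:up} by $2n$, integrate, and add over the two signs.
\end{proof}

For a given $\nu$ this argument can be very wasteful. If $\cC$ is the class of singletons in $\mathbb{N}$ and $\nu$ is uniform on a large enough set, then $h_+(m)\ge\log(m/2)$ for $m\le n$, yet $\E T=O(1)$. We will show that every $\nu$ can be perturbed into a measure for which nothing is wasted. The first step is to find a tree inside any family of small sets.

\begin{lemma}\label{lem:tree}
Let $\mathcal{E}$ be a nonempty family of subsets of an $m$-element set $V$, each of size at most $k$. There are $r\le k$, disjoint sets $U_1,\dots,U_r\subseteq V$, integers $1\le b_1,\dots,b_r\le m$, and a nonempty set $\mathcal{T}\subseteq U_1\times\dots\times U_r$ such that
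\begin{enumerate}[\upshape(i)]
\item $\{v_1,\dots,v_r\}\in\mathcal{E}$ for every $(v_1,\dots,v_r)\in\mathcal{T}$;
\item among the prefixes of members of $\mathcal{T}$, each one of length $a-1$ has at least $b_a$ extensions of length $a$;
\item $b_1\cdots b_r\ge\lvert\mathcal{E}\rvert/(C\log^k(2m))$, with $C$ depending only on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep the sets of the most frequent size $r$; the case $r=0$ is trivial. A random partition $V=U_1\cup\dots\cup U_r$ shows that, for some partition, at least a fraction $r^{-r}$ of them have one point in each part. Regard these as $N$ tuples. Sort their prefixes of length $r-1$ by the dyadic interval $[b,2b)$ containing the number of extensions. Keep the group that accounts for the most tuples, and let $b_r$ be its value of $b$. At least $N/(2b_r\log_2(2m))$ prefixes are kept. Repeat with these prefixes in place of the tuples. After $r$ rounds only the empty prefix remains, so $1\ge N/\prod_a(2b_a\log_2(2m))$. Let $\mathcal{T}$ consist of the tuples all of whose prefixes were kept.
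\end{proof}

Below we give each point at level $a$ a mass proportional to $\log b_a$. As in Derrida's generalized random energy model \cite{Derrida} with variances proportional to entropies, a greedy descent then attains the union bound. Random thinning stops the trees for different scales from interfering.

\begin{proposition}[Lower bound]\label{prop:lower}
For each fixed $k$, we have $\df_n(\cC)\ge\frac12H_k(n)-o(\log^2n)$.
\end{proposition}

\begin{proof}
Fix $0<\eps<1/4$, and let $n$ be large and $\nu$ arbitrary. Here $C$ depends only on $d$ and $k$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $\eps$. Let $J$ be the set of pairs $j=(\sigma_j,y_j)$, where $\sigma_j$ is a sign and $y_j$ is an integer power of $1+\eps$ in $[n^\eps,n^{1-\eps}]$. Then $\lvert J\rvert\le C\ell/\eps$. Put
\[
m_j=\lfloor y_j\rfloor,\qquad h_j=h_{\sigma_j}(m_j)\le d\ell,\qquad t_j=\sqrt{y_j/(n\ell)}.
\]
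All estimates below are uniform in $j$. We proceed in four steps.

\textsc{Step~(i):} \emph{Points and sets.} For a sample of size $m_j$, the event that \eqref{eq:rel} fails contributes at most $n^{-2}$ to $\E\Delta_{\sigma_j}=e^{h_j}\ge1$. So we can fix $m_j$ points $(x_v)_{v\in V_j}$ that satisfy \eqref{eq:rel} and on which $\cC_{\sigma_j}$ has at least $e^{h_j}/2$ shallow traces. We take the index sets $V_j$ to be disjoint, although the points may coincide. For each of these traces fix a member of $\cC_{\sigma_j}$ that produces it, and call it a \emph{$j$-set}. Applying \eqref{eq:rel} first on $V_j$ and then on $V_i$, we see that every $j$-set $A$ satisfies
\begin{equation}\label{eq:jset}
\nu(A)\le C\ell/m_j,\qquad\lvert\{v\in V_i:x_v\in A\}\rvert\le C\ell(1+m_i/m_j)\quad\text{for all }i\in J.
\end{equation}
Apply Lemma~\ref{lem:tree} to the shallow traces on $V_j$. Call level $a$ of the resulting tree \emph{active} if $b_a\ge n^\eps$. Then
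\begin{equation}\label{eq:active}
\sum_{a\text{ active}}\log b_a\ge h_j-k\eps\ell-O(\log\ell).
\end{equation}

\textsc{Step~(ii):} \emph{A random measure.} If $v\in V_j$ lies in $U_a$ with $a$ active, set
\[
w_v=\frac{\log b_a}{2nt_j^2}\le\frac{\ell^2}{m_j}.
\]
Set $w_v=0$ for all other $v$. Let $\xi_v$, for $v\in\bigcup_jV_j$, be independent Bernoulli variables with mean $\ell^{-4}$. Define
\[
W=\sum_v\xi_vw_v,\qquad\nu'=(1-W)_+\,\nu+\sum_v\xi_vw_v\delta_{x_v}.
\]
Since $\E W\le\lvert J\rvert\ell^{-2}=o(1)$, with probability $1-o(1)$ we have $W\le1$, and then $\nu'$ is a probability measure.

For a $j$-set $A$, let
\[
R(A)=(1-W)_+\,\nu(A)+\sum_{v\notin V_j}\xi_vw_v\1_A(x_v)
\]
be the part of $\nu'(A)$ that does not come from $V_j$. By \eqref{eq:jset}, the blocks $V_i$ with $i\ne j$ and $m_i\le m_j$ have $O(\ell^2)$ points in $A$ altogether. With probability $1-o(1)$, all of these have $\xi_v=0$. The blocks with $m_i>m_j$ contribute to $R(A)$ an expected mass of at most $\lvert J\rvert\cdot\ell^{-4}\cdot C\ell^3/m_j=O(1/m_j)$. Hence
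\begin{equation}\label{eq:rest}
R(A)\le C\ell/m_j\le C/(nt_j^2)
\end{equation}
on an event of probability $1-o(1)$, uniformly in $A$, that depends only on $A$ and $(\xi_v)_{v\notin V_j}$.

\textsc{Step~(iii):} \emph{One scale.} Fix $j$ and write $\sigma=\sigma_j$ and $t=t_j$. On $\{W\le1\}$, let $\varphi'_\pm$ and $T'$ denote $\varphi_\pm$ and $T$ for a sample of size $n$ from $\nu'$. Set them to zero on $\{W>1\}$. We claim that, averaging over both $\xi$ and the sample,
\begin{equation}\label{eq:one}
\E\varphi'_\sigma(t)\ge\frac{h_j-C\eps\ell}{2nt}.
\end{equation}

Let $n'=n-\sigma\sqrt n\,\ell$. Let $\Pi$ be the counting measure of the first $N$ terms of an infinite sample from $\nu'$, where $N$ is an independent Poisson variable with mean $n'$. With probability $1-o(1)$ we have $\sigma(n-N)\ge0$, and then
\begin{equation}\label{eq:poi}
n\varphi'_\sigma(t)\ge\sup_{A\in\cC_\sigma}\Bigl[\sigma\bigl(\Pi(A)-n'\nu'(A)\bigr)-(nt+\sqrt n\,\ell)\,\nu'(A)\Bigr].
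\end{equation}
Note that $\sqrt n\,\ell=o(nt)$. To estimate the right side in probability, we may realize $\Pi$ as $\Pi_0+\sum_v\xi_vP_v\delta_{x_v}$. Here the $P_v$ are independent Poisson variables with means $n'w_v$, independent of $\xi$. Given all of these, $\Pi_0$ is a Poisson process with intensity $n'(1-W)_+\nu$.

Call an index $v\in U_a$ at an active level of the $j$th tree \emph{good} if
\[
\xi_v=1\quad\text{and}\quad\sigma(P_v-n'w_v)\ge(1-\eps)\,t^{-1}\log b_a.
\]
The mean of $P_v$ is at least $n^\eps$, and the threshold is $(1-\eps+o(1))\sqrt{2\log b_a}$ standard deviations. Since $n^\eps\le b_a\le n$, Stirling's formula shows that $v$ is good with probability at least
\[
\ell^{-4}\,b_a^{-(1-\eps)^2-o(1)}\ge b_a^{\eps-1}.
\]
Descend the tree, taking the first good extension at each active level and the first extension at each other level. The sets $U_a$ are disjoint, so the variables at level $a$ are independent of the earlier choices. The descent therefore fails with probability at most $k\exp(-n^{\eps^2})=o(1)$.

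Let $A$ be the $j$-set whose trace on $V_j$ is the tuple reached. We split the bracket in \eqref{eq:poi} for this $A$ according to the decomposition of $\Pi$ and $\nu'$. The indices chosen at inactive levels have no mass. Since $ntw_v=(\log b_a)/(2t)$, the index chosen at an active level $a$ contributes at least
\[
\bigl(\tfrac12-\eps-o(1)\bigr)\,t^{-1}\log b_a.
\]
It remains to bound the part that does not come from $V_j$. The set $A$ is a function of $(\xi_v,P_v)_{v\in V_j}$, so it is independent of $(\xi_v)_{v\notin V_j}$, and \eqref{eq:rest} holds with probability $1-o(1)$. Given $\xi$ and $(P_v)_{v\in V_j}$, the remaining part of $\Pi(A)$ is Poisson with mean $n'R(A)$. Under \eqref{eq:rest}, its standard deviation and the penalty $(nt+\sqrt n\,\ell)R(A)$ are both at most $C/t$. So this part contributes at least $-\sqrt\ell/t$ with probability $1-o(1)$.

Together with \eqref{eq:active}, this shows that $n\varphi'_\sigma(t)\ge(h_j-C\eps\ell)/(2t)$ with probability $1-o(1)$. Since $\varphi'_\sigma\ge0$ and $h_j\le d\ell$, we get \eqref{eq:one}.

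\textsc{Step~(iv):} \emph{All scales.} The random measure $\nu'$ is the same for every $j$. For each sign, the intervals $[t_j/\sqrt{1+\eps},\,t_j]$ lie in $[0,1/2]$ and do not overlap. As $\varphi'_\pm$ is nonincreasing, \eqref{eq:one} gives
\[
\df_n(\cC)\ge\E T'\ge\bigl(1-(1+\eps)^{-1/2}\bigr)\sum_{j\in J}(h_j-C\eps\ell)\ge\frac\eps2\sum_{j\in J}h_j-C\eps\ell^2.
\]
On the other hand, by \eqref{eq:sub}, the integers $m\in[y_j,(1+\eps)y_j)$ contribute at most $(\eps+1/y_j)(h_j+C)$ to $\sum_mh_{\sigma_j}(m)/m$. The integers $m\le n$ in none of these intervals contribute at most $C\eps\ell^2$. Therefore
\[
\df_n(\cC)\ge\frac12\sum_{m=1}^n\frac{h_+(m)+h_-(m)}m-C\eps\ell^2
\]
for all $n$ beyond a threshold that does not depend on $\nu$. Take the supremum over $\nu$; since $\eps$ is arbitrary, the result follows.
\end{proof}

Propositions~\ref{prop:upper} and \ref{prop:lower} together give the formula we were after.

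\begin{theorem}[Degrees of freedom II]\label{thm:log2}
For every class of finite \textsc{vc}-dimension,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\bigl\lvert\df_n(\cC)-\frac12H_k(n)\bigr\rvert}{\log^2n}=0.
\]
\end{theorem}

\section{Vapnik--Chervonenkis theorem for $f$-divergence}\label{sec:main}

We can now answer Question~\ref{ques}.

\begin{theorem}[Vapnik--Chervonenkis theorem with exact rates]\label{thm:main}
Let $f$ be regular, $\cC$ a class, and $0<\alpha<1$. If $(f,\cC)$ is not admissible, then $q_n=\infty$ for all $n$. If it is admissible, then exactly one of the following holds.
\begin{enumerate}[\upshape(i)]
\item $\cC$ is finite, and $q_n\asymp1/n$.
\item $\cC$ is infinite, $s_++s_-<\infty$, and
\[
q_n\sim\frac{f''(1)}{2n}\,\gamma(\cC)\log n,\qquad1\le\gamma(\cC)<\infty.
\]
\item $s_++s_-=\infty$, $\dvc(\cC)=d<\infty$, and
\[
q_n\sim\frac{f''(1)}{2n}\,\df_n(\cC),\qquad\frac14-o(1)\le\frac{\df_n(\cC)}{\log^2n}\le\frac d2+o(1),
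\]
with $\df_n(\cC)$ given to first order by Theorem~\ref{thm:log2}.
\item $\dvc(\cC)=\infty$, and $q_n=f(0)+f'(\infty)\in(0,\infty)$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $f'(\infty)=s_+=\infty$, and let $\nu$ be uniform on a star of $\cC_+$ with $N$ points. Almost surely some $A\in\cC$ has $\nu(A)=1/N$ and $\nu_n(A)\ge1/n$. So $q_n\ge\int_{[1,\infty)}(1/n-u/N)_+\,f''(\d u)$, which tends to infinity with $N$.

Now let $(f,\cC)$ be admissible. If $\dvc(\cC)<\infty$ and $\eps<\min(\alpha,1-\alpha)$, then Proposition~\ref{prop:wilks} gives
\begin{equation}\label{eq:qdf}
\Bigl\lvert\frac{2n}{f''(1)}\,q_n-\df_n(\cC)\Bigr\rvert\le\eps\,\df_n(\cC)+Ca_n.
\end{equation}

In case (i), bound each supremum by a sum and use $\int_0^\infty(z-tx)_+\,\d t\le z^2/(2x)$. This gives $\df_n(\cC)\le2\lvert\cC\rvert$, so $q_n=O(1/n)$. For the lower bound, pick $A\in\cC\setminus\{\varnothing,\Omega\}$ and $0<c<1-\alpha$, and let $\nu$ be a two-point measure with $\nu(\Omega\setminus A)=c/n$. With probability at least $1-c>\alpha$ the whole sample lies in $A$. The divergence is then at least $(c/n)\int_{(0,1)}u\,f''(\d u)$, and the integral is positive.

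In case (ii), $a_n=1$, and the claim follows from \eqref{eq:qdf}, Theorem~\ref{thm:log}, and Corollary~\ref{cor:lattice}(a).

In case (iii), the bound $h_\pm(m)\le d\log(m+1)$ and Theorem~\ref{thm:log2} give the upper estimate for $\df_n(\cC)$. Let $\nu$ be uniform on a star with $n^2$ points. A sample of size $m\le n$ has no repetition with probability at least $1/2$, so $h_+(m)+h_-(m)\ge\log(m/2)$ for $k=1$. Proposition~\ref{prop:lower} gives the lower estimate. In particular $a_n=o(\df_n(\cC))$, and \eqref{eq:qdf} completes the proof.

In case (iv), $s_+=\infty$, so $f'(\infty)<\infty$. We always have $\varphi_+(u-1)\le1$ and $\varphi_-(1-u)\le u$, whence $q_n\le f(0)+f'(\infty)$. If $\nu$ is uniform on a shattered set of $N$ points, then some $A\in\cC$ has $\nu_n(A)=1$ and $\nu(A)\le n/N$. So $\varphi_+(u-1)\ge(1-un/N)_+$ and $\varphi_-(1-u)\ge u(1-n/N)$. Letting $N\to\infty$ gives equality.
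\end{proof}

The constant in case (iii) can be read off from known counts in discrete geometry. By an orthant we mean a set $\{x\in\mathbb{R}^p:x\le a\text{ coordinatewise}\}$. Boxes are axis-parallel, and boxes and halfspaces are closed.

\begin{corollary}[Geometric classes]\label{cor:geom}
The ratio $\df_n(\cC)/\log^2n$ converges to
\begin{enumerate}[\upshape(a)]
\item $\frac12\lfloor p/2\rfloor$ for halfspaces in $\mathbb{R}^p$, $p\ge2$;
\item $\frac14\lfloor p/2\rfloor$ for orthants in $\mathbb{R}^p$, $p\ge2$, and for their complements;
\item $\frac14p$ for boxes in $\mathbb{R}^p$, $p\ge1$, and for their complements;
\item $\frac12d$ for a suitable class of any given \textsc{vc}-dimension $d\ge2$.
\end{enumerate}
In particular both bounds in Theorem~\ref{thm:main}{\upshape(iii)} are attained.
\end{corollary}

\begin{proof}
Suppose that $\Delta_\pm=O(m^{r_\pm})$ on all $m$-tuples, for every $k$. Suppose also that for some $k$ and $c>0$, and every $n$, there is one $\nu$ with $\E\Delta_\pm\ge cm^{r_\pm}$ for both signs and all $m\le n$. Then Theorem~\ref{thm:log2} gives the limit $(r_++r_-)/4$. Taking complements just exchanges $r_+$ and $r_-$.

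(a) Let $r=\lfloor p/2\rfloor$. Clarkson and Shor \cite{CS} showed that halfspaces have $O(m^r)$ shallow traces on $m$ points in general position, for fixed $k$ and $p$. A small perturbation of the points destroys no trace, so this holds for all points. For the lower bound, let $\nu$ be nonatomic on the curve $(z,z^2,\dots,z^p)$. The inequality $\prod_{i\le r}(z-z_i)^2\le0$ defines a halfspace that picks out any $r$ given points. Complements of halfspaces have the same traces, so $r_\pm=r$.

(b) and (c) As in \cite{PT}, replace each coordinate of each point by $(p+1)^{\text{rank}}$. An orthant $x\le a$, with $a$ transformed in the same way, then has the same trace as the halfspace $\sum_ix_i/a_i\le p$. The map $x\mapsto(x,-x)$ turns boxes into orthants in $\mathbb{R}^{2p}$. This gives the upper bounds with $r_+=\lfloor p/2\rfloor$ and $r_+=p$ respectively. The complement of a box or an orthant is a union of at most $2p$ coordinate halfspaces, so $\Delta_-\le(k+1)^{2p}$ and $r_-=0$.

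For the lower bounds, let $e_1,\dots,e_p$ be the standard basis and let $\nu$ be uniform on a union of segments parametrized by $0<z<1$. For orthants use the segments $ze_{2i-1}+(1-z)e_{2i}$, $i\le\lfloor p/2\rfloor$. For boxes with $p\ge2$ use $ze_i-(1-z)e_{i+1}$, $i\le p$, with $e_{p+1}=e_1$. Choose one point on each segment. The smallest orthant, or box, containing these points and the origin meets the segments nowhere else. So $\E\Delta_+\ge cm^{r_+}$ with $k=r_+$. For boxes with $p=1$, any nonatomic $\nu$ will do.

(d) Let $\Omega=\Omega_+\sqcup\Omega_-$, where each of $\Omega_\pm$ is divided into $d$ countably infinite parts. Call a set sparse if it has at most one point in each part. Let $\cC$ consist of the sparse subsets of $\Omega_+$ and the complements in $\Omega$ of the sparse subsets of $\Omega_-$. A member of $\cC$ that meets $\Omega_-$ contains $\Omega_+$, so a shattered set lies on one side. Among $d+1\ge3$ points of $\Omega_+$, two lie in the same part, and that pair is not a trace. The same argument applies to $\Omega_-$ after taking complements. Hence $\dvc(\cC)=d$. The uniform measure on $N$ points from each part, with $N$ large in terms of $n$, gives $r_\pm=d$.
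\end{proof}

For instance, the squared Hellinger distance has $f(u)=(\sqrt u-1)^2$ and $f''(1)=1/2$, so over halfspaces $q_n\sim\lfloor p/2\rfloor\log^2n/(8n)$. The Kullback--Leibler divergence has $q_n=\infty$ over halfspaces and over boxes. Complements of boxes have $s_+\le2p$, since each point of a star must be the unique extreme point in some coordinate direction. Over that class the Kullback--Leibler divergence has $q_n\sim p\log^2n/(8n)$.

Wang and Lim also consider the opposite order of the arguments. Substituting $1/u$ for $u$ in \eqref{eq:D} gives $\D_f^{\cC}(\nu\Vert\nu_n)=\D_{f^*}^{\cC_-}(\nu_n\Vert\nu)$ with $f^*(u)=uf(1/u)$. If $f$ is regular and $f'(\infty)<\infty$, then $f^*$ has the same two properties and the same second derivative at $1$. As $\gamma(\cC)$ and $H_k(n)$ are unchanged by taking complements, Theorem~\ref{thm:main} holds with the same leading terms. If $f'(\infty)=\infty$, the critical value is infinite for every class, because a sample is likely to miss a set of very small positive measure.

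\section{Conclusion}

Total variation distinguishes two kinds of classes, those of finite and those of infinite \textsc{vc}-dimension. A regular $f$-divergence distinguishes the four in \eqref{eq:four}, subject to admissibility, and for every infinite class of finite \textsc{vc}-dimension it has a leading term that is independent of $f$ up to the factor $f''(1)$. Our results are first-order asymptotics for a fixed class. Lemma~\ref{lem:var} shows that the fluctuations of $T$ are at most of the order of $\sqrt{\E T}$. It would be interesting to know for which classes they are asymptotically normal, as they are for the $\chi^2$-divergence over rays \cite{GP}.

\begin{thebibliography}{99}

\bibitem{Alexander} K.~S. Alexander. Rates of growth and sample moduli for weighted empirical processes indexed by sets. \emph{Probab. Theory Related Fields}, 75:379--423, 1987.

\bibitem{BB} J.~Balogh and B.~Bollob\'as. Unavoidable traces of set systems. \emph{Combinatorica}, 25:633--643, 2005.

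\bibitem{BDKPR} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem{BM} S.~Boucheron and P.~Massart. A high-dimensional Wilks phenomenon. \emph{Probab. Theory Related Fields}, 150:405--433, 2011.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem{Derrida} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 46:401--407, 1985.

\bibitem{Dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.}, 51:161--166, 1950.

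\bibitem{Dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929, 1978.

\bibitem{DEG} K.~Dutta, E.~Ezra, and A.~Ghosh. Two proofs for shallow packings. \emph{Discrete Comput. Geom.}, 56:910--939, 2016.

\bibitem{GK} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.}, 34:1143--1216, 2006.

\bibitem{GP} P.~Groeneboom and R.~Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.}, 11:328--345, 1983.

\bibitem{HX} S.~Hanneke and M.~Xu. Universal rates of empirical risk minimization. arXiv:2412.02810, 2024.

\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.}, 16:3487--3602, 2015.

\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.

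\bibitem{HMT} F.~Hiai, M.~Mosonyi, and M.~Tomamichel. Hockey stick $f$-divergences. arXiv:2607.08760, 2026.

\bibitem{KL} A.~Kontorovich and K.~G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

\bibitem{KA} B.~Kulynych and S.~Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.

\bibitem{LV} F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory}, 52:4394--4412, 2006.

\bibitem{MS} D.~W. M\"uller and G.~Sawitzki. Excess mass estimates and tests for multimodality. \emph{J. Amer. Statist. Assoc.}, 86:738--746, 1991.

\bibitem{Mustafa} N.~H. Mustafa. A simple proof of the shallow packing lemma. \emph{Discrete Comput. Geom.}, 55:739--743, 2016.

\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.}, 26:645--658, 2013.

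\bibitem{Polonik} W.~Polonik. Density estimation under qualitative assumptions in higher dimensions. \emph{J. Multivariate Anal.}, 55:61--81, 1995.

\bibitem{SV} I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Trans. Inform. Theory}, 62:5973--6006, 2016.

\bibitem{VW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem{WL} H.~Wang and L.-H. Lim. Glivenko--Cantelli for $f$-divergence. arXiv:2503.17355, 2025.

\bibitem{Wilks} S.~S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.}, 9:60--62, 1938.

\end{thebibliography}

\end{document}
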